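# The Price of Discarding Data in User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private estimator can limit a user's influence by discarding samples or by down-weighting them. Epasto, Mahdian, Mao, Mirrokni and Ren showed that, in linear regression with label privacy, weighting can beat a per-user cap by an unbounded factor. Their cap ignores the features, however, and in their examples the gap vanishes once one or two users are deleted. We ask how much weighting gains over least squares on the *best possible subset* of the data.

We answer this in every fixed dimension. With $m$ users and $p$ covariates, with or without an intercept, the worst-case ratio of variances is
$$m^{(2^p-2)/(3\cdot 2^{p-1}-2)}$$
up to logarithmic factors. The exponents are $0,\frac12,\frac35,\frac7{11},\dots$ and tend to $\frac23$. For estimating a mean, where the ratio was known to lie between $3/2$ and $4$, we find its exact value, $1.5649\ldots$

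## 1 Introduction

Differential privacy [DMNS06] is commonly achieved by adding noise proportional to the largest influence of any one user. When some users are much more influential than others, it pays to reduce their influence first. The simplest method, studied in [AKMV19], keeps at most $h$ samples per user. Its appeal is that it is only a preprocessing step and leaves the estimator unchanged.

Epasto et al. [EMM+20] proposed weighting the samples instead. Their method differs from the cap in two ways: its weights can lie strictly between 0 and 1, and they can depend on the public features. They give two regression instances on which it wins by an unbounded factor. Both gaps come from the second difference. In their Example 1, deleting users $1$ and $g^2+2$ and running ordinary least squares (OLS) attains the variance quoted for weighting. In their Example 3, it is enough to delete user 1.

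So the value of smoothness itself is still unmeasured. If we may study the features and discard any samples we like, can we always do about as well as with weights?

### 1.1 Our results

The *price of discarding* is the variance of private OLS on the best subset, divided by the variance of the best weighted estimator of [EMM+20].

In Section 3 we consider the mean, for which the best subset is given by a cap. The worst-case price is exactly $1.5649\ldots$, which closes the gap between $3/2$ and $4$ left in [EMM+20].

In Section 4 we turn to regression. We determine the worst-case price up to logarithmic factors for every dimension, number of users, noise level and privacy level. With one covariate, a good subset is nearly as accurate as any weighting. With two, there are designs on which every subset loses a factor of order $\sqrt m$. Each further covariate raises the exponent, but it never reaches $2/3$. In contrast, one scalar weight per sample always comes within a factor of the dimension of the optimum.

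The lower bound uses a grid whose side lengths are obtained by repeated squaring. The upper bound repeatedly cuts the data with a thin, randomly tilted slab until the Gram matrix has a gap in its spectrum.

### 1.2 Related work

After [EMM+20], the closest work is [CZ26]. It compares thresholding with weighting for a scalar mean under personalized privacy budgets, and finds a $\Theta(\log^2 n)$ gap for $n$ samples. Our one-covariate case reflects the same harmonic-sum phenomenon. We know of no earlier polynomial separation that holds against every subset, nor of an upper bound matching one.

Weights are used for private multi-task learning in [KJS+23], and [CELM25] selects subsets at scale to bound contributions. Nonlinear estimators can exploit concentration within a user's data [LSA+21, CFMT22]. They lie outside the class that we, following [EMM+20], consider. Unweighted selection has also been studied without privacy, under a budget on the number of samples [KMT23, Bor26].

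We borrow two ideas. Iteratively removing high-leverage points is the outlier removal of [DV04], and [BHH+24] uses such filtering for private regression. The form of the optimum in Claim 1 is familiar from bounded-influence regression [Kra80].

## 2 Preliminaries

### 2.1 User-level label privacy

We use the model of [EMM+20]. A public matrix $X$ of rank $d$ has rows $x_1,\dots,x_n\in\mathbb R^d$. The rows are divided among $m$ users, and user $l$ owns a public set $S_l$ of $s_l$ rows. The labels are $y_i=\langle\beta,x_i\rangle+\text{noise}$, where the noises are independent with mean 0 and variance $\sigma^2$. Labels lie in a known interval of length $B$.

An algorithm is $\varepsilon$-DP if changing the labels of one user changes the probability of every event by a factor of at most $e^\varepsilon$. Put $\tau=B/\varepsilon$.

We write $|\cdot|$ for the Euclidean norm and $A_T=\sum_{i\in T}x_ix_i^\top$ for the Gram matrix of a set of rows. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and positive constants called $c$, depend only on $d$.

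### 2.2 Weighting and discarding

Let $C$ be a matrix with columns $c_1,\dots,c_n$ and $CX=I$. The generalized weighted averaging algorithm releases $Cy$ through the Laplace mechanism. By [EMM+20, Theorem 6], it is $\varepsilon$-DP and has total variance
$$V(C)=\sigma^2\sum_i|c_i|^2+2d\tau^2\Big(\max_l\sum_{i\in S_l}\|c_i\|_1\Big)^2 .$$
Let $V^*$ be the minimum of $V(C)$.

OLS on a subset $T$ of rank $d$ is the choice $c_i=A_T^{-1}x_i$ for $i\in T$ and $c_i=0$ otherwise. Let $V_{\rm sub}$ be the least variance of such a choice. The **price of discarding** is $V_{\rm sub}/V^*$.

## 3 Warm-up: estimating the mean

Here $d=1$ and every $x_i=1$. Let $n_h=\sum_l\min(h,s_l)$. Among subsets whose largest contribution is $h$, the biggest is best. Hence
$$V_{\rm sub}=\min_{h\in\{1,2,\dots\}}\Big(\frac{\sigma^2}{n_h}+\frac{2\tau^2h^2}{n_h^2}\Big),$$
which is the variance of the best sample limiting algorithm.

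**Theorem 1.** *For estimating the mean, the supremum of the price of discarding is*
$$\kappa=\max_{0\le w\le1}\Big(\frac{3+w}2-\frac{24w^2}{25-w^2}\Big)=1.5649\ldots$$

The idea is that $n_h$ is concave in $h$, while the statement that no cap does well places it below a convex function. A line separates the two, and a line describes an instance in which each user has either one sample or very many. Appendix A gives the proof.

## 4 Linear regression with label privacy

Define
$$\gamma(p)=\frac{2^p-2}{3\cdot2^{p-1}-2},\qquad \mu=\max\Big\{2,\ \min\Big\{m,\frac{B^2}{\varepsilon^2\sigma^2}\Big\}\Big\}.$$
Thus $\mu=m$ when $m\ge2$ and the privacy is strong or the label noise is small. A design *has an intercept* if one of its columns is all ones.

**Theorem 2.** *Fix $d$. For all $m\ge d$, $\sigma\ge0$ and $B,\varepsilon>0$, the supremum of the price of discarding over instances in $\mathbb R^d$ with $m$ users satisfies*
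$$\mu^{\gamma(d)}\ \lesssim\ \sup\frac{V_{\rm sub}}{V^*}\ \lesssim\ \mu^{\gamma(d)}(\log\mu)^{O(1)} .$$
*For $d\ge2$ and designs with an intercept, the same bounds hold with $\gamma(d-1)$ in place of $\gamma(d)$. For $d=1$ the supremum is $\Theta(\log^2\mu)$.*

The upper bound does not depend on the number of samples. The lower bound needs only one sample per user.

### 4.1 Scalar weights suffice

We first check that the gap is due to fractional weights, rather than to the freedom of choosing a whole matrix $C$. Weighted least squares is the choice $c_i=w_i(\sum_jw_jx_jx_j^\top)^{-1}x_i$ with $w_i\ge0$.

**Claim 1.** *The infimum of $V$ over weighted least squares estimators is at most $dV^*$.*

*Proof.* Let $\tilde V$ be $V$ with $|c_i|$ in place of $\|c_i\|_1$, so that $\tilde V\le V\le d\tilde V$. Suppose $\sigma>0$, and let $C$ minimize $\tilde V$ subject to $CX=I$. For some Lagrange multiplier $\Lambda$, it minimizes $\tilde V(C)-\sum_i\langle c_i,\Lambda x_i\rangle$ without constraints.

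Since $\tilde V$ is a strictly increasing function of the norms $|c_i|$ alone, $c_i=w_i\Lambda x_i$ for some $w_i\ge0$. Then $CX=I$ forces $\Lambda=(\sum_j w_jx_jx_j^\top)^{-1}$. For $\sigma=0$, use these minimizers as $\sigma\downarrow0$. ∎

### 4.2 A polynomial gap

**Example 1.** Let $p=D+1\ge2$, and let $g\ge2$ be an integer. Put
$$N_j=g^{2^{j-1}}\ \ (1\le j\le D),\qquad N=\prod_jN_j=g^{2^D-1},\qquad M=gN^3 .$$
Every user has one row. The covariate vectors, in $\mathbb R\times\mathbb R^D$, are:

- a *grid row* $\big(\frac1N,\frac z{gN^2}\big)$ for each $z\in\prod_j\{1,\dots,N_j\}$;
- $M$ copies of $(0,e_j/M)$ for each $j\le D$;
- at least $M$ copies of $0$.

An intercept may be added. In that case all rows have nearly the same norm.

**Claim 2.** *In Example 1, with or without an intercept, $V^*\lesssim\sigma^2M+\tau^2$, while OLS on any subset has a column with $|c_i|\gtrsim N$.*

Only the grid rows carry information about the first coefficient, so a good estimator must keep many of them. OLS then also uses their small differences to estimate the other coefficients, which makes them too influential. The side lengths are chosen so that flattening the grid in any number of directions does not help. The proof is in Appendix B.1.

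This obstacle is not specific to Laplace noise. Take $\sigma=0$, $\varepsilon=1$, labels in $[-B/2,B/2]$ and no intercept. Consider any 1-DP algorithm that sees the labels only through the OLS estimate $Cy$ on a fixed subset.

All rows have norm at most $\sqrt d/N$. By Claim 2, we can therefore choose $i$ and $0<t\le B/2$ so that $\Delta=tc_i$ has norm $\asymp BN$ and $X\Delta$ is a legal label vector. The label vectors $0$ and $te_i$ are neighbors, and $C(te_i)=C(X\Delta)$. So the output distributions under $\beta=0$ and $\beta=\Delta$ agree within a factor $e$, and one of them has mean squared error $\gtrsim B^2N^2$. Weighting achieves $O(B^2)$.

### 4.3 Choosing the subset

After a normalization, we aim for sensitivity about $G$ and a Gram matrix whose eigenvalues are at least about $\rho$, where $\rho\ge1/\mu$. Appendix B.3 builds the subset in three steps.

1. Find $d$ well-separated directions that the optimal weights rely on. Represent each by one large row, a cluster of small rows, or a cluster of rows of middle size.
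2. Cut the middle rows with slabs until their Gram matrix has no eigenvalue near $\rho$.
3. Cover the remaining directions with large rows and small clusters.

Step 2 explains the exponent. Up to logarithms, the cuts keep fractions $q,q^2,q^4,\dots$ of the data, where $q\ge G^3\rho$. At most $p-1$ cuts are needed, and we can afford an overall fraction $1/G$. Solving $(G^3\rho)^{2^{p-1}-1}=1/G$ gives $G^2=\rho^{-\gamma(p)}$.

## 5 Conclusion

Smooth weights are worth a factor of at most $1.5649\ldots$ for the mean, a polylogarithmic factor with one covariate, and a polynomial factor with two or more. These are worst-case statements in fixed dimension. The exact logarithmic factors, and the dependence of the constants on $d$, remain open.

## References

- [AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: a bias-variance trade-off in differential privacy. ICML 2019.
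- [BHH+24] G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.
- [Bor26] E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169.
- [CELM25] V. Cohen-Addad, A. Epasto, J. Lee, M. Zadimoghaddam. Scalable contribution bounding to achieve privacy. arXiv:2507.23432.
- [CFMT22] R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS 2022.
- [CZ26] E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- [EMM+20] A. Epasto, M. Mahdian, J. Mao, V. Mirrokni, L. Ren. Smoothly bounding user contributions in differential privacy. NeurIPS 2020.
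- [KJS+23] W. Krichene et al. Multi-task differential privacy under distribution skew. arXiv:2302.07975.
- [KMT23] G. Kolossov, A. Montanari, P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
- [Kra80] W. Krasker. Estimation in linear regression models with disparate data points. Econometrica, 1980.
- [LSA+21] D. Levy et al. Learning with user-level privacy. NeurIPS 2021.

## A Missing proofs of Section 3

*Proof of Theorem 1.* If $\sigma=0$, one sample per user is optimal and the price is 1. Assume $\sigma>0$. For real $t\ge0$ set
$$\nu(t)=\frac{V_{\rm sub}\,n_t}{\sigma^2},\qquad \alpha^2=\frac{2\tau^2V_{\rm sub}}{\sigma^4},\qquad \psi(t)=\tfrac12+\sqrt{\tfrac14+\alpha^2t^2}.$$
For each integer $k\ge1$, the formula for $V_{\rm sub}$ gives $\nu(k)^2\le\nu(k)+\alpha^2k^2$, that is, $\nu(k)\le\psi(k)$.

By homogeneity, $1/V^*=\max_C(2\sum_ic_i-V(C))$, with no constraint on $C$. Substitute $c_i=u_i/\sigma^2$, and optimize over $u$ subject to $\sum_{i\in S_l}|u_i|\le h$ for all $l$. This gives
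$$\frac{V_{\rm sub}}{V^*}=\max_{h\ge0}\Big(\frac{V_{\rm sub}}{\sigma^2}\sum_lg_h(s_l)-\alpha^2h^2\Big),\tag{1}$$
where
$$g_h(s)=2\min(h,s)-\frac{\min(h,s)^2}s=\int_h^\infty\min(s,t)\,\frac{2h^2}{t^3}\,dt .$$

**Reduction to lines.** On $[1,\infty)$, the function $\nu$ is concave and linear between integers. It lies below the piecewise linear interpolation of $\psi$, which is convex. So some line $a+bt$ lies between them, and necessarily $0\le b\le\alpha$. Raise the line as far as the interpolation allows. It is then a convex combination of lines from this list:

- the horizontal line at height $\psi(1)$;
- the chords of $\psi$ through $k$ and $k+1$, for integers $k\ge1$;
- the asymptote $\frac12+\alpha t$.

Since $\nu$ is linear on $[0,1]$, we have $\nu(t)\le a\min(1,t)+bt$ for all $t\ge0$. Put $q=b^2/\alpha^2$ and $h_0=b/\alpha^2$. By (1), the price is at most
$$\Phi(a,b)=\max_{h\ge0}\big(ag_h(1)+2bh-\alpha^2h^2\big)=a+q-\frac{(1-h_0)_+^2}{1/a+1/\alpha^2}.$$
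The function $\Phi$ is convex, so it suffices to bound it on the list. The horizontal line gives $a^2/(a+\alpha^2)=1$. The asymptote gives at most $3/2$.

**Chords.** Put $w=2a-1\in(0,1)$ and $K=2k+1$. Since $\psi^2-\psi=\alpha^2t^2$, the roots of
$$(\alpha^2-b^2)t^2-bwt+(1-w^2)/4$$
are $k$ and $k+1$. The equations for their sum and product are equivalent to
$$1-q=\frac{(K^2-1)w^2}{K^2-w^2},\qquad h_0=\frac{K(K^2-1)w}{K^2-w^2}.\tag{2}$$
Therefore
$$a+q=f_K(w):=\frac{3+w}2-\frac{(K^2-1)w^2}{K^2-w^2}.$$
This decreases in $K$. For $K\ge5$ we get $\Phi\le\max f_5=\kappa$. Note that $\kappa\ge f_5(0.26)>1.5649$.

For $K=3$, we have $h_0=1$ at $w_0=\sqrt{153}-12=0.3693\ldots$ The function $f_3$ is concave, with
$$f_3(w_0)=\tfrac32+\tfrac{w_0}6<1.5616,\qquad -w_0f_3'(w_0)=\tfrac14-\tfrac{w_0}2\in(0,0.066).$$
So $\Phi<1.5616$ when $w\ge w_0$.

Now let $w=(1-z)w_0$ with $0<z<1$. By (2), $h_0\le1-z$ and $q\ge1-w_0/3$. Hence
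$$\frac1a+\frac1{\alpha^2}=\frac2{1+w}+\frac{h_0^2}q\le\frac2{1+w}+1.15\frac{w^2}{w_0^2}\le\frac83,$$
where the last step follows from convexity and the values at $0$ and $w_0$. Thus $\Phi\le1.5616+0.066z-\frac38z^2<1.5646<\kappa$.

**Tightness.** Let $w\approx0.259$ maximize $f_5$. Define $q$ and $h_0\approx1.25$ by (2) with $K=5$, and set $a=(1+w)/2$, $\alpha=\sqrt q/h_0$ and $b=\alpha^2h_0$. Then $a+bt$ is the chord through 2 and 3, so $a+bk\le\psi(k)$ at every integer $k\ge1$.

For a large integer $Z$, take $\lfloor aZ\rfloor$ users with one sample and $\lfloor bZ\rfloor$ users with $Z$ samples. Set $\sigma^2=Z$ and $2\tau^2=\alpha^2Z^2$. Then $n_k\le Z\psi(k)$, which gives $V_{\rm sub}\ge1$.

Give total weight $1/Z$ to each user of the first kind and $h_0/Z$, spread evenly, to each user of the second kind. As $Z\to\infty$,
$$1/V^*\ge2\sum_ic_i-V(C)\longrightarrow a+2bh_0-\alpha^2h_0^2=\kappa. \qquad ∎$$

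## B Missing proofs of Section 4

### B.1 The lower bound

*Proof of Claim 2.* Index the covariates by $0,\dots,D$. Without an intercept, let $\hat\beta_j$ for $j\ge1$ be the sum of the labels at $(0,e_j/M)$, and let
$$\hat\beta_0=\sum_z\Big(y_z-\sum_{j\ge1}\frac{z_j\hat\beta_j}{gN^2}\Big).$$
With an intercept, first estimate it by the average label of $M$ rows with zero covariates, and subtract this estimate from all labels. In both cases the estimator is unbiased and uses $O(M)$ labels with coefficients $O(1)$. So $V^*\lesssim\sigma^2M+\tau^2$.

Now let $\eta=2^{-D/2}/(8\sqrt D)$, and suppose that OLS on some subset has $|c_i|\le\eta N$ for all $i$. Say the subset keeps $k$ grid points $z$, with mean $\bar z$ and covariance $\Sigma=\frac1k\sum(z-\bar z)(z-\bar z)^\top$. The $(0,0)$ entry of $CX=I$ gives $1\le k\eta$, so $k>1$.

Partial out covariate 0 and the intercept, if present. This centers the grid rows, and with an intercept it also centers the other rows as a separate group. Coordinates $1,\dots,D$ of the column of $z$ are therefore
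$$\Big(\frac{k\Sigma}{g^2N^4}+E\Big)^{-1}\frac{z-\bar z}{gN^2},\qquad\text{where } 0\preceq E\preceq I/M .$$
If $u$ is a unit eigenvector of $\Sigma$ with eigenvalue $s^2$, it follows that every kept $z$ satisfies
$$|\langle z-\bar z,u\rangle|\le\eta\Big(\frac{ks^2}{gN}+1\Big).\tag{3}$$
Call $u$ *thin* if $ks^2\le gN$. For thin $u$, the right side of (3) is at most $2\eta$. For any other $u$, taking the root mean square over $z$ gives
$$s\ge\frac{gN}{2\eta k}.\tag{4}$$

Let $t$ be the number of thin vectors in an orthonormal eigenbasis. By Cauchy–Binet, they have a $t\times t$ minor of absolute value at least $2^{-D/2}$, on some coordinate set $J$. The singular values of this submatrix are at most 1, so all are at least $2^{-D/2}$. Two kept points that agree outside $J$ are thus at distance at most $2^{D/2}\cdot4\eta\sqrt D<1$, and so they coincide. Hence
$$k\le N/(N_1\cdots N_t).$$

If $t=D$, this contradicts $k>1$. If $t<D$, it says $k\le gN/N_{t+1}$. By (4), the $(t+1)$-st smallest eigenvalue of $\Sigma$ is then at least $N_{t+1}^2/(4\eta^2)$. But Courant–Fischer, applied to the first $t+1$ coordinates, bounds that eigenvalue by $DN_{t+1}^2$. This is a contradiction. ∎

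*Proof of the lower bounds in Theorem 2.* The price is at least 1, so we may assume that $\mu$ is large. The same observation covers one covariate with an intercept.

For $p\ge2$ covariates, take the largest $g$ with $(D+2)M\le\mu$, and give all remaining users zero covariates. Then $M\asymp\mu$ and $V^*\lesssim\tau^2$. So the price is $\gtrsim N^2=M^{\gamma(p)}$.

For $d=1$, take $x_i=1/i$ for $i\le\mu$ and $x_i=0$ otherwise. Equal coefficients on the nonzero rows give $V^*\lesssim\tau^2/\log^2\mu$. A subset with least index $j$ has $c_j\ge j^{-1}/\sum_{i\ge j}i^{-2}\ge1/2$. ∎

### B.2 Three lemmas

**Lemma 1 (Caps).** *There is $\theta=\theta(d)\in(0,1)$ with the following property. Let $1\le s\le d$, and let unit vectors $u_i\in\mathbb R^s$ have masses $\omega_i\ge0$. Suppose $\sum\omega_i\le d^2$, and $\sum\omega_i|\langle u_i,u\rangle|\ge1/4$ for every unit $u$. Then for each $\eta>0$ there are unit vectors $v_1,\dots,v_s$, forming a matrix with least singular value at least $\theta$, such that each cap $\{i:|u_i-v_j|\le\eta\}$ has mass at least $\omega(d,\eta)\in(0,1)$.*

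*Proof.* Partition the sphere into $Q$ cells of diameter at most $\eta$, and call a cell heavy if its mass is at least $1/(8Q)$. The other cells have total mass at most $1/8$. So for every unit $u$, some $u_i$ in a heavy cell has $|\langle u_i,u\rangle|\ge1/(8d^2)$.

Choose $v_1,\dots,v_s$ in this way, each time with $u$ orthogonal to the earlier choices. The determinant has absolute value at least $(8d^2)^{-s}$, and the singular values are at most $\sqrt d$. This bounds the least one from below. ∎

If $\eta\le\theta/(2\sqrt d)$, any choice of one vector from each cap has least singular value at least $\theta/2$. In particular, the caps are disjoint.

Fix $\xi>0$. The *leverage* of a row $x$ in a set $P$ is $x^\top(A_P+\xi I)^{-1}x$.

**Lemma 2 (Pruning).** *For any $k>0$, deleting at most $kd\ln(1+\operatorname{tr}A_P/\xi)$ rows from $P$ leaves a set in which all leverages are at most $1/k$.*

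*Proof.* While some row has leverage above $1/k$ in the current set, delete it. Each deletion multiplies $\det(A+\xi I)$ by at most $e^{-1/k}$, where $A$ is the current Gram matrix. This determinant starts at or below $(\operatorname{tr}A_P+\xi)^d$ and never falls below $\xi^d$. ∎

The next lemma is the main step. It finds a subset that resembles a random sample at rate $\varphi$, except that one chosen eigenvalue shrinks much further. Eigenvalues are numbered in increasing order, with $\lambda_0=0$.

**Lemma 3 (Cutting).** *Let $0\le t\le d-2$, $0<\varphi\le1$ and $\rho>0$. Suppose that all leverages in $P$ are at most $\varphi$, and that $\xi\le\lambda_{t+1}(A_P)\le\rho/\varphi$. Then some $P'\subseteq P$ satisfies*

*(a) $A_{P'}+\rho I\succeq c\varphi(A_P+\xi I)$;*

*(b) $\lambda_{t+1}(A_{P'})\lesssim\varphi(\lambda_t(A_P)+\xi)+\varphi^2\rho$.*

*Proof.* Fix an orthonormal eigenbasis of $A_P$. Let $u$ be eigenvector number $t+1$, with eigenvalue $\lambda$. Let $H$ be the span of the later eigenvectors, and put $s=\dim H\ge1$.

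Write $S=A_P+\xi I$. For each row $x$, let $w=S^{-1/2}x$, and let $\bar w$ be its projection onto $H$. Then
$$|w|^2\le\varphi,\qquad \sum|w|^2\le d,\qquad \sum\bar w\bar w^\top\succeq\tfrac12I_H .$$
Discard the rows with $|w|\ge2\sqrt d\,|\bar w|$. They have $\sum|\bar w|^2\le1/4$, so the others satisfy $\sum\bar w\bar w^\top\succeq\frac14I_H$. Apply Lemma 1 to their directions $\bar w/|\bar w|$, with masses $|\bar w|^2$ and $\eta=\theta/(2\sqrt d)$. Discard all rows outside the $s$ caps.

Draw a standard Gaussian vector $\zeta\in H$, and keep a row if
$$|\langle w,u+\zeta\rangle|\le\varphi|\bar w|.\tag{5}$$
Let $Z_j$ be the mass kept in cap $j$.

For $r\le s$ rows from distinct caps, the variables $\langle\bar w,\zeta\rangle/|\bar w|$ are jointly Gaussian, with covariance eigenvalues in $[\theta^2/4,d]$. All $r$ rows are kept exactly when these variables fall in a certain cube of side $2\varphi$. The coordinates of its center are at most $2\sqrt d$ in absolute value, so this has probability $\asymp\varphi^r$. Consequently
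$$\mathbb E\prod_jZ_j\gtrsim\varphi^s,\qquad \mathbb E\sum_j\prod_{i\ne j}Z_i\lesssim\varphi^{s-1}.$$
Since $\prod_jZ_j\le(\min_jZ_j)\sum_j\prod_{i\ne j}Z_i$, some $\zeta$ has $\min_jZ_j\gtrsim\varphi$. Fix it.

From each cap, delete rows one at a time until its kept mass is at most $2\varphi$. Each row has mass at most $\varphi$, so every cap retains mass $\asymp\varphi$. This defines $P'$. Put $W=\sum_{P'}ww^\top$, so that $A_{P'}=S^{1/2}WS^{1/2}$.

*Proof of (a).* We have $\|W\|\le4d\sum_{P'}|\bar w|^2\lesssim\varphi$. For a unit $h\in H$, some cap center has $|\langle v_j,h\rangle|\ge\theta/\sqrt d=2\eta$, and hence $h^\top Wh\gtrsim\varphi$. For any $v=h+h'$ with $h\in H$ and $h'\perp H$, it follows that
$$\varphi|h|^2\lesssim h^\top Wh\le2v^\top Wv+2\|W\|\,|h'|^2 .$$
Thus $W+\varphi\Pi\succeq c\varphi I$, where $\Pi$ projects onto $H^\perp$. Conjugate by $S^{1/2}$, and use $\varphi S\Pi\preceq2\varphi\lambda I\preceq2\rho I$.

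*Proof of (b).* Since $\|W\|\lesssim\varphi$, the quadratic form of $A_{P'}$ is $\lesssim\varphi(\lambda_t(A_P)+\xi)$ on unit vectors in the span of the first $t$ eigenvectors.

The vector $z=\sqrt{\lambda+\xi}\,S^{-1/2}(u+\zeta)$ lies in $u+H$. So it is orthogonal to that span, and $|z|\ge1$. By (5),
$$z^\top A_{P'}z\le2\lambda\varphi^2\sum_{P'}|\bar w|^2\lesssim\lambda\varphi^3\le\varphi^2\rho .$$
Apply Courant–Fischer to the space spanned by $z$ and the first $t$ eigenvectors. ∎

### B.3 The upper bound

**Normalization.** By scaling, assume $\tau=1$ and $V^*=1$. Let $a_i=|c_i|$ for an optimal $C$, and put $\rho=1/\sum_ia_i^2$. Then
$$\sum_{i\in S_l}a_i\le1\ \text{ for all } l,\qquad \rho\ge\max(1/m,\sigma^2)\ge1/\mu .$$

Since $CX=I$, the norm $\|u\|_*=\sum_ia_i|\langle x_i,u\rangle|$ is at least $|u|$. By John's theorem, there is an invertible $Q$ with $|u|\le\|Q^\top u\|_*\le\sqrt d\,|u|$ for all $u$. In particular, $\|Q\|\le\sqrt d$.

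Replace each $x_i$ by $Qx_i$, keeping the numbers $a_i$. The old OLS columns are $Q^\top$ times the new ones, so it suffices to bound the new ones. We now have $\sum_ia_i|\langle x_i,u\rangle|\ge|u|$ and $\sum_ia_i|x_i|\le d^{3/2}$.

**Parameters.** Let $\theta'=(\theta/(2\sqrt d))^d$ and $\eta=\theta'/(4\sqrt d)$. Let $t_0=1$ for designs with an intercept and $t_0=0$ otherwise, and put $r=2^{d-1-t_0}-1$. Let $\rho_0$ be a sufficiently small constant depending on $d$.

If $\rho\ge\rho_0$, set $G=\rho_0^{-1/2}$ and $\ell=1$. Otherwise set $\ell=\ln^2(1/\rho)$ and $\xi=\rho^2$, and define $G$ by
$$G\,(G^3\rho/\ell^3)^r=\ell^2.\tag{6}$$
In this case $\ell$ exceeds any constant we need, $G\ge\ell^2$, and $G^2\le\ell^4\rho^{-\gamma(d-t_0)}$.

Write $\lessapprox$ for an inequality up to a factor $O(\ell^{O(1)})$. We will find $T$ with
$$A_T\succeq c\rho I,\qquad \sum_{i\in S_l\cap T}|A_T^{-1}x_i|\lessapprox G\ \text{ for all } l.\tag{7}$$
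OLS on $T$ has $\sum_i|c_i|^2=\operatorname{tr}A_T^{-1}$. So (7) gives variance $\lessapprox\sigma^2/\rho+G^2\lesssim G^2$, which is the claimed bound.

**Step 1: representatives.** Apply Lemma 1 to the directions of the nonzero rows, with masses $a_i|x_i|$. This gives caps around $v_1,\dots,v_d$, each of mass at least $\omega$.

Call a row *large* if $|x|\ge\max(1/G,\sqrt\rho)$, *small* if $|x|\le\min(G\rho,\sqrt\rho)$, and *middle* otherwise. Middle rows exist only if $G^2\rho<1$, and hence only if $\rho<\rho_0$. They satisfy $G\rho<|x|<1/G$. We give each cap a type and choose a set $T_j$ in it.

*Large caps.* If the cap contains a large row $h_j$, take $T_j=\{h_j\}$.

*Small caps.* Otherwise, suppose its small rows have mass at least $\omega'=\omega/2$. Give them fractions $\pi_i=\min(1,\rho a_i/|x_i|)$. Each user has $\sum\pi_i|x_i|\le\rho$, and in total
$$\sum\pi_i|x_i|^2=\sum\min\big(|x_i|^2,\rho a_i|x_i|\big)\ge\sum\Big(\omega'\rho a_i|x_i|-\frac{(\omega'\rho a_i)^2}4\Big)\ge\frac34\omega'^2\rho .$$
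For each user, take these rows in decreasing order of norm until the norms sum to at least $\rho$ or the rows run out. As in the fractional knapsack problem, this collects at least as much $\sum|x_i|^2$ as the fractions do. Then delete rows one at a time until $\sum|x_i|^2\le2\rho$ overall. The resulting set satisfies
$$\sum_{i\in T_j}|x_i|^2\asymp\rho,\qquad \sum_{i\in T_j\cap S_l}|x_i|\le2G\rho\ \text{ for all } l.\tag{8}$$

*Middle caps.* In the remaining case, the middle rows have mass at least $\omega/2$. Some range of norms $[L_j,2L_j)$, with $G\rho\le L_j\le1/G$, carries mass $\gtrsim1/\ln(1/\rho)$. One user supplies at most $2L_j$ of this mass. So $\gtrsim1/(L_j\ln(1/\rho))$ users have such a row. Let $T_j$ consist of $\lceil1/(L_j\ell)\rceil$ such rows from distinct users.

**Step 2: opening a spectral gap.** If no cap is middle, set $P=\emptyset$ and $A=0$, and go to Step 3.

Otherwise let $L=\max_jL_j$ and $k=1/(L\ell^2)\ge G/\ell^2$. The union of the middle sets $T_j$ has Gram trace $O(1)$. Prune it by Lemma 2 with parameter $k$, obtaining a set $P^\circ$ with Gram matrix $A^\circ$. This deletes $O(k\sqrt\ell)$ rows, while each middle $T_j$ has at least $k\ell$ rows. Hence
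$$\sum_{i\in T_j\cap P^\circ}|x_i|^2\ge\frac{L_j}{2\ell}\ge\frac{G\rho}{2\ell}\quad\text{for each middle cap } j.\tag{9}$$

We will find $P\subseteq P^\circ$ whose Gram matrix $A$ satisfies
$$A+\rho I\succeq\frac{\ell^2}GA^\circ,\qquad |(A+\rho I)^{-1}x|\lessapprox G\ \text{ for all rows } x \text{ in } P.\tag{10}$$
Define
$$k_{t_0}=k,\qquad \varphi_t=G^2\rho k_t,\qquad k_{t+1}=\varphi_tk_t/\ell,\qquad p_t=k_t/k .$$
If $\varphi_{t_0}\ge1$, then $P=P^\circ$ works, because $|(A^\circ+\rho I)^{-1}x|^2\le1/(k\rho)\le G^2$.

Assume $\varphi_{t_0}<1$, so that the sequences decrease. We have $\varphi_{t+1}/\ell=(\varphi_t/\ell)^2$ and $\varphi_{t_0}/\ell\ge G^3\rho/\ell^3$. By (6), for $t_0\le t\le d-1$,
$$p_t\ge(\varphi_{t_0}/\ell)^r\ge\ell^2/G,\qquad k_t\ge1,\qquad \xi\le\varphi_t\rho .$$

Starting from $P_{t_0}=P^\circ$, we build nested sets $P_t$ with Gram matrices $A_t$ such that:

1. all leverages in $P_t$ are at most $1/k_t$;
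2. $A_t+\rho I\succeq p_t(A^\circ+\rho I)$;
3. $\lambda_t(A_t)\lessapprox\varphi_t\rho$.

*The start.* Only property 3 with $t_0=1$ needs proof. The intercept gives a unit vector $f$ for which $\langle x_i,f\rangle$ is the same for all $i$. Since $\sum a_i\ge\sum a_i^2=1/\rho$ and $\sum a_i|\langle x_i,f\rangle|\le\sqrt d$, the common value is $O(\rho)$. Thus $\lambda_1(A^\circ)\lesssim|P^\circ|\rho^2$, and it suffices to show $|P^\circ|\lessapprox G^2k$.

If $d\ge3$, then $r\ge1$ and $G^4\ge1/\rho$. So $|P^\circ|\lesssim1/(G\rho)\le G^3\le G^2k\ell^2$.

If $d=2$, every middle row has $|\langle x,f\rangle|/|x|\lesssim1/G$. Directions from the two caps have least singular value at least $\theta/2$, so they cannot both be this close to $f^\perp$. Only one cap is middle, and $|P^\circ|\le2k\ell$.

*The iteration.* Stop if $t=d-1$ or $\lambda_{t+1}(A_t)>\rho/\varphi_t$. Otherwise, if $\lambda_{t+1}(A_t)<\xi$, set $P_{t+1}=P_t$. All three properties persist.

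In the remaining case, apply Lemma 3 with $\varphi=\varphi_t$. This is allowed because $k_{t+1}\ge1$ implies $1/k_t\le\varphi_t$. Then prune with parameter $k_{t+1}$ to obtain $P_{t+1}$, which has property 1.

The pruning removes $O(\varphi_tk_t/\sqrt\ell)$ rows, each with $xx^\top\preceq(A_t+\xi I)/k_t$. So conclusion (a) survives with $c$ halved. Averaging it with $A_{t+1}+\rho I\succeq\rho I$, and using that $\ell$ is large, gives
$$A_{t+1}+\rho I\succeq(\varphi_t/\ell)(A_t+\rho I).$$
This yields property 2. Conclusion (b) gives $\lambda_{t+1}(A_{t+1})\lessapprox\varphi_t^2\rho=\ell\varphi_{t+1}\rho$, which is property 3.

*The end.* Let $P=P_t$ and $A=A_t$ at the stopping time. We claim that $\lambda_{t+1}(A)\ge\rho/\varphi_t$ even if $t=d-1$. By (9), $\lambda_d(A^\circ)\ge L/(2d\ell)$. Also $p_tL/(2d\ell)\ge\ell\rho/(2d)\ge2\rho$. So property 2 gives
$$\lambda_d(A)\ge\frac{p_tL}{4d\ell}=\frac{p_t^2}{4dk_t\ell^3}\ge\frac1{G^2k_t}=\frac\rho{\varphi_t}.$$

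Every eigenvalue $\lambda$ of $A$ is therefore either $\lessapprox\varphi_t\rho$ or at least $\rho/\varphi_t$. By property 1, each row $x$ in $P$ has
$$|(A+\rho I)^{-1}x|^2\le\frac1{k_t}\max_\lambda\frac{\lambda+\xi}{(\lambda+\rho)^2}\lessapprox\frac{\varphi_t}{k_t\rho}=G^2 .$$
Together with property 2, this proves (10).

**Step 3: completing the subset.** Let $U$ be the span of the eigenvectors of $A$ with eigenvalue at least $\rho$, and let $F=U^\perp$. Write $\Pi_U$ and $\Pi_F$ for the projections.

For a unit $u\in F$ and a middle cap $j$, (9) and (10) give
$$\frac{G\rho}{2\ell}\big(|\langle v_j,u\rangle|-\eta\big)_+^2\le u^\top A^\circ u\le\frac{2G\rho}{\ell^2}.$$
So $|\langle v_j,u\rangle|\le2\eta$. The caps that are not middle therefore satisfy $\sum_j\langle v_j,u\rangle^2\ge\theta^2-4d\eta^2\ge\theta^2/2$.

By Cauchy–Binet, there is a set $J$ of $\dim F$ such caps whose projections $\Pi_Fv_j$ have determinant at least $(\theta/2)^d$ in absolute value. Let $Y$ be the matrix whose columns are an orthonormal basis of $U$ and the vectors $v_j$, $j\in J$. It has the same absolute determinant and unit columns, so its least singular value is at least $\theta'$. Take
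$$T=P\cup\bigcup_{j\in J}T_j .$$

Every unit $u$ has inner product at least $\theta'/\sqrt d=4\eta$, in absolute value, with some column of $Y$. If that column is a basis vector of $U$, then $u^\top Au\gtrsim\rho$. If it is $v_j$, then $u^\top A_{T_j}u\ge9\eta^2\sum_{i\in T_j}|x_i|^2\gtrsim\rho$. This proves the first half of (7).

For the second half, let $K=A\Pi_U+\sum h_jh_j^\top$, where the sum is over the large caps in $J$. By (8), $\|A_T-K\|\lesssim\rho$. Whenever $x=Kz+e$, we therefore have
$$|A_T^{-1}x|=\big|z-A_T^{-1}(A_T-K)z+A_T^{-1}e\big|\lesssim|z|+|e|/\rho.\tag{11}$$
Replacing the columns $v_j$ of large caps by $h_j/|h_j|$ leaves the least singular value of $Y$ above $\theta'/2$. So we may prescribe $\Pi_Uz$ and the numbers $\langle z,h_j\rangle/|h_j|$, with $|z|$ at most a constant times the size of the prescribed values. We apply (11) to each kind of row.

- **A row $x$ in $P$.** Let $z_0=(A+\rho I)^{-1}x$. Prescribe $\Pi_Uz=\Pi_Uz_0$ and $\langle z,h_j\rangle=0$. Then $e=(A\Pi_F+\rho I)z_0$ has norm at most $2\rho|z_0|$. By (10), $|A_T^{-1}x|\lessapprox G$.
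- **A large row $h_j$.** Prescribe $\Pi_Uz=0$, $\langle z,h_j\rangle=1$, and $\langle z,h_i\rangle=0$ for the other large rows. Then $e=0$ and $|z|\lesssim1/|h_j|\le G$.
- **A row of a small cap.** Take $z=0$ and $e=x$. By (8), these rows contribute $O(G)$ in total for each user.

Each user owns at most $d$ rows of the first two kinds. This proves (7), and with it the upper bounds with exponents $\gamma(d)$ and $\gamma(d-1)$.

**The case $d=1$.** To obtain $O(\log^2\mu)$ when $\rho<\rho_0$, run Step 1 with $G=1$. If the only cap is large or small, Step 3 with $P=\emptyset$ gives variance $O(1)$.

If it is middle, keep one row from each of the $n'\gtrsim1/(L_1\ln(1/\rho))$ users found in Step 1. Each coefficient is at most $2/(n'L_1)\lesssim\log\mu$ in absolute value. Since $L_1\ge\rho\ge\sigma^2$, the sampling variance is at most $\sigma^2/(n'L_1^2)\lesssim\log\mu$. The total variance is $O(\log^2\mu)$, which completes the proof of Theorem 2. ∎
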